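# The Price of Certifying No Harm in Fair Classification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. make a classifier fair by flipping some predictions and abstaining on others, subject to a *no harm* constraint: no group's error on the answered cases may exceed its original error. They enforce this constraint on the training set. We ask what it costs to guarantee it on unseen data, with zero slack.

We give a post-hoc method that takes any candidate classifier and returns an abstaining rule that, with probability $1-\beta$, harms no group. Suppose there are $K$ groups, each person belongs to at most $\Delta$ of them, and the original group errors are at most $(1-\gamma)/2$. If the candidate is a harmless binary classifier, then with $N$ samples our rule departs from it on a fraction

$$O\!\left(\sqrt{\frac{K\log(K/\beta)}{\gamma^2N}}+\frac{K\Delta\log(K/\beta)}{\gamma^2N}\right)$$

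of the population. It therefore inherits the candidate's fairness and rarely abstains. For small $\beta$ we prove a lower bound matching both terms, so with overlapping groups the sample complexity can be quadratic in $K$. Without abstention, no sample size suffices.

## 1 Introduction

An institution that replaces its classifier with a fairer one would like to promise that no group will be served less accurately. The FAN framework of Yin et al. [1] pursues this promise through abstention. An integer program chooses abstentions and flips on the training set, and two networks learn to imitate those choices. The integer program satisfies the no harm constraint exactly. The deployed networks need not, and [1] examines this gap only experimentally.

A generalization bound would only show that the harm is small. A held-out test can certify that there is none, but only for a candidate that is measurably better on every group it affects. A fairer classifier of *equal* accuracy will almost always fail such a test, however large the sample. We seek a method with four properties:

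- **Unseen Data**: the guarantee concerns the population.
- **Zero Slack**: no group's error increases at all, whatever candidate is supplied.
- **Overlapping Groups**: several attributes can be protected at once.
- **Fidelity**: a harmless binary candidate is kept almost unchanged, even if it only ties the original.

We show that abstention makes these compatible, and we determine the optimal fidelity (Theorems 4.1 and 4.3). The rate has two terms. The first is the abstention needed to offset sampling error. The second comes from overlap. A candidate may be harmless to a group only because of gains on people whom it shares with other groups. If those other groups are barely affected by the candidate, the change cannot be certified for them, and the gains must be given up.

Two further results bear on the design of FAN (Theorem 4.5). The deployed rule must see group membership, which FAN's blocks are not required to do. Also, a candidate's flips need no safety margin, but its abstentions do.

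| Related Works | Unseen Data | Zero Slack | Overlapping Groups | Fidelity |
|---|:-:|:-:|:-:|:-:|
| FAN [1] | | ✓ | | |
| Test, else keep the baseline [5–7] | ✓ | ✓ | ✓ | |
| Multi-group learning [13–15] | ✓ | | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1: Guarantees given by the closest approaches.*

### 1.1 Related Work

**Fair Abstention.** Fairness without harm was studied by Ustun et al. [2], and fair deferral by Madras et al. [3]. Schreuder and Chzhen [4] prove finite-sample bounds for abstention under demographic parity. Their constraints hold up to a statistical error and do not include no harm.

**Exact Constraints.** Safe policy improvement [5, 6] and slice-wise certification of model upgrades [7] test a candidate and keep the incumbent if the test fails. Rigollet and Tong [8] and Kalan et al. [9] meet class-conditional error constraints without slack, using the existence of a strictly feasible rule. In our problem the baseline satisfies every constraint with equality, and there may be no strictly feasible rule.

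**Fast Rates from Abstention.** Bousquet and Zhivotovskiy [10] and Neu and Zhivotovskiy [11] showed that abstaining where classifiers disagree gives curvature to the 0–1 loss. Lemma 3.2 is a form of their idea. Sawarni et al. [12] use it to propose candidates for a safety test with a single constraint.

**Multi-Group Learning.** Tosh and Hsu [13], Zhang et al. [14] and Sun et al. [15] bound the excess risk on overlapping groups by positive quantities that tend to zero. Lemma C.1 is a variant of the sleeping-experts reduction in [13, 15], with the multiplicative update of [16]. Our first stage samples from an exponential mechanism [17]. Randomized selection is also used to preserve validity in [6, 14].

What is new here is the zero-slack guarantee combined with fidelity, the freezing argument that delivers it, and the matching lower bound.

## 2 Preliminaries and Overview

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$. The groups $G_1,\dots,G_K\subseteq\mathcal X$ are known and have positive probability. Every $x$ lies in at most $\Delta$ of them, where $1\le\Delta\le K$. Disjoint groups, as in [1], have $\Delta=1$.

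The *baseline* is $h:\mathcal X\to\{0,1\}$. Put $W=\mathbf 1[h(X)\ne Y]$ and $e_z=\mathbb E[W\mid X\in G_z]$. The *candidate* is $g:\mathcal X\to\{0,1,\bot\}$, where $\bot$ means abstention. It may come from any fair learning algorithm, including FAN. A randomized candidate is covered by appending its seed to $X$.

A method receives $h$, $g$ and $N$ fresh i.i.d. samples. It returns a randomized rule $\pi$ with values in $\{0,1,\bot\}$. We measure fidelity by

$$\operatorname{dist}(\pi,g)=P(\pi(X)\ne g(X)).$$

A small distance transfers the candidate's abstention rates and disparities to $\pi$. This holds at once for Demographic Parity (DP), Equal Opportunity (EOp) and Equalized Odds (EOd); see Appendix A.

## 3 Method

### 3.1 Problem Formulation

We want $\operatorname{dist}(\pi,g)$ to be small, subject to the constraint of [1] with zero slack:

$$P(\pi(X)=1-Y,\ X\in G_z)\le e_z\,P(\pi(X)\ne\bot,\ X\in G_z)\quad\text{for all }z.\tag{No Harm}$$

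**Price of Abstention.** Fix $\gamma\in(0,1]$ and a function $c:\mathcal X\to[0,(1-\gamma)/2]$. Define the loss
$$\ell_c(\pi)=\mathbf 1[\pi(X)=1-Y]+c(X)\mathbf 1[\pi(X)=\bot].$$
We will enforce

$$\mathbb E\big[\mathbf 1_{G_z}(\ell_c(\pi)-W)\big]\le0\quad\text{for all }z.\tag{1}$$

For group $z$, (No Harm) is exactly (1) with $c$ replaced by $e_z$. Hence (1) implies (No Harm) whenever $c\ge e_z$ on $G_z$ for every $z$. Such a $c$ can be obtained from upper confidence bounds on the baseline errors, provided these are below $1/2$.

**Harm of the Candidate.** Let

$$D=\{x:g(x)\neq h(x)\},\qquad v=\ell_{c+\gamma}(g)-W,\qquad H=\sum_z\big(\mathbb E[\mathbf 1_{G_z}v]\big)^+ .$$

Then $|v|\le1$, and $v=0$ off $D$. If $g$ never abstains, $H=0$ says precisely that $g$ harms no group. If $g$ abstains, its abstentions carry a surcharge $\gamma$. The method does not know $H$.

**Why Abstain.** Where two binary classifiers disagree, their errors average to $1/2$, which is more than the price of abstaining.

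**Example 3.1.** Take one group with error $0.2$. Suppose $g$ flips a region on which $h$ is right half the time, so the two classifiers tie. If we abstain on a random part of that region with mass $0.01$, the error on answered cases becomes $0.195/0.99<0.197$. The tie has become a gap that data can confirm.

For $q:\mathcal X\to[0,1]$, define a rule $\pi_q$ as follows.

- Off $D$, output $h(x)$.
- Where $g$ abstains, abstain with probability $q$ and otherwise output $h(x)$.
- Where $g$ flips, output $g(x)$, $\bot$ or $h(x)$ with probabilities $q^2$, $2q(1-q)$ and $(1-q)^2$.

**Lemma 3.2.** *Let $\varphi(q)=qv-\gamma q(1-q)$. Then*
$$\mathbb E[\ell_c(\pi_q)-W\mid X,Y]\le\mathbf 1_D\,\varphi(q),\qquad \operatorname{dist}(\pi_q,g)\le2\,\mathbb E[\mathbf 1_D(1-q)].$$

The task is thus to learn a function $q$ close to $1$ with $\mathbb E[\mathbf 1_{G_z\cap D}\,\varphi(q)]\le0$ for every $z$.

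### 3.2 Two-Stage Procedure

**Stage I: Freezing.** Some groups are affected too little for any change to be certified. We *freeze* them, which means setting $q=0$ on them. Freezing one group removes gains from the groups that overlap it, so it can start a cascade.

We first learn a reference function $s$ that collects the available gains. We then draw the set of frozen groups at random, favouring sets that are large and that preserve the gain of $s$. Two things hold with high probability: little gain is lost in total, and $s$ has a strictly positive gain on every remaining group. Because of the randomization, the second statement needs a union bound over only $K$ groups, rather than over $2^K$ frozen sets.

**Stage II: Learning to Abstain.** For each remaining group we estimate how far $q$ must move away from $1$. Each point follows the largest requirement among its groups. A move made for one group could hurt another, so the direction of movement is learned last, once the step sizes are fixed. At that point only $3K$ inequalities are needed.

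Appendix B specifies both stages.

## 4 Theoretical Analysis: The Price of Certification

**How close to a fair candidate can a rule stay, if it must provably harm no group?**

| $K$ | $\Delta$ | $\gamma$ | $H$ | $\beta$ |
|:-:|:-:|:-:|:-:|:-:|
| Number of groups | Groups per person | Abstention margin | Harm of the candidate | Failure probability |

### 4.1 Feasibility

**Theorem 4.1 (Upper Bound).** *Let $N\ge4$, $\beta\in(0,1)$ and $L=\log(20K/\beta)$. For every $P$, $h$ and $g$, with probability at least $1-\beta$ the output $\pi$ of the procedure satisfies (1) and*

$$\operatorname{dist}(\pi,g)\le C\left(\frac H\gamma+\sqrt{\frac{KL}{\gamma^2N}}+\frac{K\Delta L}{\gamma^2N}\right).$$

Here and below, $C$ denotes a universal constant. The guarantee (1) does not depend on the quality of the candidate or the sizes of the groups. A harmful candidate is repaired, at an additional cost proportional to its harm.

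The candidate can itself be learned. Let $p$ be the smallest probability of an event on which the chosen fairness notion conditions.

**Corollary 4.2 (End-to-End Guarantee).** *Let $\mathcal C$ be a class of binary classifiers with VC dimension $d$. There is a learner with the following properties, with probability at least $1-2\beta$. Its output satisfies (1). If some member of $\mathcal C$ harms no group and has disparity at most $\varepsilon$, then the output has disparity at most $\varepsilon+\rho$ and abstention rate at most $\rho$ in every group, where*
$$\rho=\frac Cp\left(\frac K\gamma\sqrt{\frac{d+L}{N}}+\frac{K\Delta L}{\gamma^2N}\right).$$

### 4.2 Optimality

For the rest of this section, $c\in(0,1/2)$ is a constant, $\gamma=1-2c$, $\beta\le10^{-3}$ and $\Lambda=\log(1/\beta)$. Call a method *safe* if, for every distribution with all $e_z\le c$, its output satisfies (No Harm) with probability at least $1-\beta$. Our procedure is safe. Put

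$$R_1=\sqrt{\frac{K\Lambda}{\gamma^2N}},\qquad R_2=\frac{K\Delta\Lambda}{\gamma^2N}.$$

**Theorem 4.3 (Lower Bound).** *For all $K\ge2$, $1\le\Delta\le K$ and $N\ge 1$, there is an instance with at most $K$ groups, overlap at most $\Delta$ and all $e_z\le c$, with the following properties. The candidate never abstains, harms no group, and has zero disparity under DP, EOp and EOd. Every safe method has, with probability at least $1/3$,*

$$\operatorname{dist}(\pi,g)\ge\frac cC\min\{1,R_1+R_2\}.$$

*On the same event, the largest group abstention rate of $\pi$ plus its disparity is at least $\operatorname{dist}(\pi,g)/2$ under DP. It is at least $c\operatorname{dist}(\pi,g)/2$ under EOp and EOd.*

The last two statements show that the loss appears in abstention and disparity themselves, so it is not an artifact of measuring distance to $g$.

Suppose $c$ is bounded away from zero and $\beta\le\min\{10^{-3},1/K\}$. Then $L\le3\Lambda$, and Theorems 4.1 and 4.3 match up to a constant factor. The number of samples needed to stay safely within a small distance $\rho$ of a harmless binary candidate, with probability $1-\beta$, is

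$$\Theta\!\left(\frac{\log(1/\beta)}{\gamma^2}\Big(\frac K{\rho^2}+\frac{K\Delta}{\rho}\Big)\right).$$

**Example 4.4.** (a) If $\Delta\le1/\rho$, overlap costs only a constant factor. (b) If $\Delta=K$ and $\rho,\gamma$ are fixed, the sample complexity is $\Theta(K^2\Lambda)$. In the hard instances every group has probability at least $1/(2K)$. So $O(K\Lambda)$ samples would suffice there if a small constant increase in group error were tolerated.

**Theorem 4.5 (Each Ingredient Is Needed).** *For every $N$, each statement below holds with probability at least $1/3$ on a suitable instance with disjoint groups and all $e_z\le c$. In (a) and (b) the candidate is as in Theorem 4.3.*

*(a) **Abstention.** For $K\ge2$, every safe method has $P(\pi=\bot)\ge\frac c{20}\min\{1,R_1\}$ or $\operatorname{dist}(\pi,g)\ge\frac c{20}$.*

*(b) **Group membership.** For $K=2$, every safe method whose deployed rule cannot see the group has $\operatorname{dist}(\pi,g)\ge c/8$. This holds although $h$ and $g$ do not use the group.*

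*(c) **Surcharge.** For $K=1$, there is an abstaining candidate satisfying (No Harm) for which every safe method has $\operatorname{dist}(\pi,g)\ge1/2$.*

By (a), a safe method that never abstains stays a constant distance from the fair candidate at every sample size. By (c), the surcharge in the definition of $H$ cannot be dropped. So even an exactly feasible solution of the population problem in [1] may be impossible to certify, or to approximate safely.

## 5 Conclusion

The no harm constraint can be guaranteed on unseen data with zero slack, and abstention is what makes this possible. For harmless binary candidates, the optimal price is of order $\sqrt{K/N}+K\Delta/N$, apart from the dependence on confidence and margin given above.

The results are statistical. The constants are not optimized, and Stage I takes time exponential in $K$. We do not know whether the same rate is attainable in polynomial time. We do not claim optimality for abstaining candidates or in Corollary 4.2.

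## A Fairness Notion

We use the conventions of [1], under which abstained cases stay in the denominator.

- DP compares $P(\pi=1\mid G_z)$ across groups.
- EOp compares $P(\pi=1\mid Y=1,G_z)$.
- EOd compares this rate and also $P(\pi=0\mid Y=0,G_z)$.

The disparity is the largest difference between two groups. For every event $E$ and output $y\in\{0,1,\bot\}$,
$$|P(\pi=y\mid E)-P(g=y\mid E)|\le \operatorname{dist}(\pi,g)/P(E).$$
So passing from $g$ to $\pi$ raises each abstention rate by at most $\operatorname{dist}(\pi,g)/p$. It raises the disparity by at most $2\operatorname{dist}(\pi,g)/p$.

## B Details of Two-Stage Training

Split the sample into four folds of size $n=\lfloor N/4\rfloor$. Step $i$ below uses fold $i$. Set

$$\alpha=\gamma/32,\qquad u=L/n,\qquad t=u/\alpha .$$

### B.1 Aggregation

The subroutine Aggregate takes $J$ pairs $(b_j,q_j)$ of functions $\mathcal X\to[0,1]$ and one fold. It starts with weights $w_j=1$. Before reading sample $i$, it forms

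$$s_i(x)=\frac{\sum_jw_jb_j(x)q_j(x)}{\sum_jw_jb_j(x)},\qquad 0/0:=0 .$$

It then multiplies $w_j$ by $1+\alpha T_{ji}$, where $T_{ji}=b_j\,\varphi'(s_i)(s_i-q_j)$ is evaluated at sample $i$. It returns $\frac1n\sum_is_i$.

### B.2 Stage I

For $F,B\subseteq[K]$ define

$$U_F=D\cap\bigcup_{z\in F}G_z,\qquad V_F=D\setminus U_F,\qquad b_{F,B}=\frac1\Delta\mathbf 1_{U_F}\sum_{z\in B}\mathbf 1_{G_z}.$$

Note that $0\le b_{F,B}\le\mathbf 1_{U_F}$.

**Step 1.** Run Aggregate on all pairs $(b,q)$ with $b\in\{b_{F,B},\ \mathbf 1_{U_F}-b_{F,B}\}$ for some $F,B$, and with constant $q\in\{0,\frac12,1\}$. Call the output $s$, and put $\psi=-\varphi(s)$.

**Step 2.** Let $\psi_i$ be the value of $\psi$ at sample $i$. Draw $\hat F\subseteq[K]$ with probability proportional to

$$Q(F)=e^{5L|F|}\prod_{i=1}^n\big(1+\alpha\psi_i\mathbf 1[X_i\in V_F]\big).$$

Write $U=U_{\hat F}$ and $V=V_{\hat F}$. For $z\notin\hat F$, let $A_z=G_z\cap V$.

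### B.3 Stage II

**Step 3.** For $z\notin\hat F$, let $\hat m_z$ and $\hat\nu_z$ be the empirical versions of $m_z=P(A_z)$ and $\nu_z=\mathbb E[\mathbf 1_{A_z}v]$. Set $\theta_z=1$ if $\hat m_z<12u$. Otherwise set

$$\theta_z=\min\left\{1,\ \frac{8\big(\hat\nu_z^++3\sqrt{\hat m_zu}+4t\big)}{\gamma\hat m_z}\right\}.$$

Let $\theta(x)=\max\{\theta_z:x\in A_z\}$, with $\max\emptyset=0$.

**Step 4.** Run Aggregate on the pairs
$$(\mathbf 1_{A_z},s),\qquad(\mathbf 1_{A_z},\tfrac12),\qquad(\mathbf 1_{A_z}(\theta-\theta_z),1),\qquad z\notin\hat F .$$
Call the output $\tilde s$. Return $\pi_q$ with $q=(1-\theta+\theta\tilde s)\mathbf 1_V$.

## C Proof

### C.1 Notations

The *gain* of $s$ on a weight function $b$ is $\Gamma(b)=\mathbb E[b\psi]$, and $\Gamma(A)=\Gamma(\mathbf 1_A)$. Each step is analysed conditionally on the earlier steps.

The function $\varphi$ is quadratic, with $\varphi''=2\gamma$, $\varphi(0)=0$, $\varphi(1)=v$ and $\varphi(\frac12)=\frac v2-\frac\gamma4$. On $[0,1]$ we have $|\varphi'|\le2$ and $|\varphi(q)|\le2q$.

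For $|x|\le\frac12$ we have $1/(1+x)\le1-x+2x^2$. Hence every random variable $T$ with $|T|\le2$ satisfies

$$\mathbb E\frac1{1+\alpha T}\le\exp\big(-\alpha\,\mathbb E[T-2\alpha T^2]\big).\tag{2}$$

### C.2 Proof of Lemma 3.2

Where $g$ abstains, the expected excess loss is $q(c-W)=qv-\gamma q\le\varphi(q)$. Where $g$ flips, $v=1-2W$, and the expected excess loss is

$$q^2v+2q(1-q)(c-W)=qv-(1-2c)q(1-q)\le\varphi(q).$$

The probability of differing from $g$ is $1-q$ in the first case and $1-q^2\le2(1-q)$ in the second. ∎

### C.3 Proof of Theorem 4.1

**Lemma C.1 (Aggregation).** *With probability at least $1-\beta/5$, the output $\bar s$ of Aggregate satisfies, for every $j$,*

$$\mathbb E\big[b_j(\varphi(\bar s)-\varphi(q_j))\big]+\frac\gamma2\,\mathbb E\big[b_j(\bar s-q_j)^2\big]\le\frac{\log(5J^2/\beta)}{\alpha n}.$$

*Proof.* The definition of $s_i$ gives $\sum_jw_jT_{ji}=0$. So the weights stay positive and always sum to $J$, and therefore $\prod_i(1+\alpha T_{ji})\le J$.

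Let $\mathbb E_i$ denote expectation given the first $i-1$ samples. By (2), the product

$$\prod_i\frac{\exp(\alpha\,\mathbb E_i[T_{ji}-2\alpha T_{ji}^2])}{1+\alpha T_{ji}}$$

has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\beta/5$, every $j$ satisfies

$$\sum_i\mathbb E_i[T_{ji}-2\alpha T_{ji}^2]\le\alpha^{-1}\log(5J^2/\beta).$$

Since $\varphi$ is quadratic, $T_{ji}=b_j(\varphi(s_i)-\varphi(q_j))+\gamma b_j(s_i-q_j)^2$. Also $2\alpha T_{ji}^2\le\frac\gamma4b_j(s_i-q_j)^2$. So the claimed inequality holds on average over $s_1,\dots,s_n$. Its left side is convex in $\bar s$, and Jensen's inequality finishes the proof. ∎

In Step 1 we have $J\le6\cdot4^K$, so the bound in Lemma C.1 is at most $3Kt$. In Step 4 we have $J\le3K$, so it is at most $2t$.

**Lemma C.2 (Freezing).** *Suppose the conclusion of Lemma C.1 holds in Step 1. Then with probability at least $1-\beta/10$:*

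*(i) $\Gamma(A_z)>4t$ for every $z\notin\hat F$;*

*(ii) $\Gamma(U)\le17Kt$.*

*Proof.* (i) Fix $z$. Call $F$ *bad* if $z\notin F$ and $\Gamma(G_z\cap V_F)\le4t$. For $z\notin F$, the set $V_F$ is the disjoint union of $V_{F\cup\{z\}}$ and $G_z\cap V_F$. Hence

$$Q(F)=e^{-5L}\,Q(F\cup\{z\})\,\Pi_F,\qquad \Pi_F=\prod_i\big(1+\alpha\psi_i\mathbf 1[X_i\in G_z\cap V_F]\big).$$

Let $Z=\sum_{F'\ni z}Q(F')$, which is at most the normalizing constant. Then

$$\Pr(\hat F\text{ is bad})\le e^{-5L}\,\mathbb E\sum_{F\text{ bad}}\frac{Q(F\cup\{z\})}{Z}\,\Pi_F .$$

Condition on which samples of the fold fall in $G_z$, and on the values of all the others. Every set $V_{F'}$ with $z\in F'$ avoids $G_z$. So the ratios $Q(F\cup\{z\})/Z$ are now fixed, and they sum to at most $1$.

The $n_z$ samples in $G_z$ are conditionally i.i.d. from $P(\cdot\mid G_z)$. For bad $F$, the conditional mean of $\Pi_F$ is therefore

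$$\left(1+\frac{\alpha\,\Gamma(G_z\cap V_F)}{P(G_z)}\right)^{n_z}\le\left(1+\frac{4\alpha t}{P(G_z)}\right)^{n_z}.$$

Since $n_z$ is binomial, the right side has mean $(1+4\alpha t)^n\le e^{4L}$. Thus $\Pr(\hat F\text{ is bad})\le e^{-L}$. Summing over $z$ gives $\beta/20$.

(ii) Lemma C.1 for the pair $(\mathbf 1_{U_F},0)$ gives $\frac\gamma2\mathbb E[\mathbf 1_{U_F}s^2]\le\Gamma(U_F)+3Kt$. Since $2\alpha\psi^2\le\frac\gamma4s^2$, we get

$$\mathbb E\big[\mathbf 1_{U_F}(\psi-2\alpha\psi^2)\big]\ge\tfrac12\big(\Gamma(U_F)-3Kt\big).$$

If $\Gamma(U_F)>17Kt$, the right side exceeds $7Kt$. Then (2) gives

$$\Pr(\hat F=F)\le\mathbb E\frac{Q(F)}{Q(\emptyset)}\le e^{5KL}\,\mathbb E\prod_i\frac1{1+\alpha\psi_i\mathbf 1[X_i\in U_F]}\le e^{-2KL}.$$

Summing over at most $2^K\le e^{KL}$ sets gives at most $\beta/20$. ∎

**Lemma C.3 (Cost of Freezing).** *On the events above,*

$$P(U)\le\frac{2H+92K\Delta t}\gamma,\qquad\sum_{z\notin\hat F}\nu_z^+\le H+23K\Delta t .$$

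*Proof.* Let $b=b_{\hat F,B}$ for any $B$. The pair $(\mathbf 1_U-b,0)$ gives $\Gamma(\mathbf 1_U-b)\ge-3Kt$. With Lemma C.2(ii), this yields $\Gamma(b)\le20Kt$. The pairs $(b,1)$ and $(b,\frac12)$ then give

$$-\mathbb E[bv]\le23Kt,\qquad\gamma\,\mathbb E[b]\le92Kt+2\,\mathbb E[bv].$$

For $B=\hat F$ we have $\Delta b\ge\mathbf 1_U$ and $\Delta\mathbb E[bv]=\sum_{z\in\hat F}\mathbb E[\mathbf 1_{G_z}v]\le H$. This proves the first claim.

For $B=\{z\notin\hat F:\nu_z>0\}$ we have

$$\sum_{z\in B}\nu_z=\sum_{z\in B}\mathbb E[\mathbf 1_{G_z}v]-\Delta\,\mathbb E[bv]\le H+23K\Delta t.\qquad∎$$

**Lemma C.4 (Step Sizes).** *With probability at least $1-\beta/5$, every $z\notin\hat F$ satisfies:*

*(i) if $\theta_z<1$, then $\theta_z\gamma m_z/4\ge\nu_z^++4t$;*

*(ii) if $m_z>0$, then $\displaystyle\theta_z\le\frac{20(\nu_z^++4t)}{\gamma m_z}+\frac{76}\gamma\sqrt{\frac u{m_z}}$.*

*Proof.* Drop the index $z$. By Bernstein's inequality, outside an event of probability $4Ke^{-L}=\beta/5$, every group satisfies

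$$|\hat m-m|,\ |\hat\nu-\nu|\le\sqrt{2mu}+\tfrac43u\le\tfrac m2+3u .$$

If $\hat m<12u$, then $\theta_z=1$ and $m<30u$, so both claims hold.

Otherwise $\hat m/2\le m\le5\hat m/2$, and so
$$|\hat\nu-\nu|\le\sqrt{5\hat mu}+\tfrac43u\le3\sqrt{\hat mu}.$$
Claim (i) follows from $m\ge\hat m/2$ and $\hat\nu^++3\sqrt{\hat mu}\ge\nu^+$. Claim (ii) follows from $\hat\nu^+\le\nu^++3\sqrt{\hat mu}$ and $1/\hat m\le5/(2m)$. ∎

The events of Lemma C.1 (used twice), Lemma C.2 and Lemma C.4 hold together with probability at least $1-\beta$. Assume that they do.

**No harm.** If $z\in\hat F$, then $\pi=h$ on $G_z$, and (1) holds with equality.

Let $z\notin\hat F$. By convexity, on $A_z$ we have

$$\varphi(q)\le(1-\theta)v+\theta\varphi(\tilde s)=(1-\theta_z)v+\theta_z\varphi(\tilde s)+(\theta-\theta_z)(\varphi(\tilde s)-v).$$

The third pair of Step 4 bounds the integral of the last term over $A_z$ by $2t$. Since $q=0$ on $U$,

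$$\mathbb E[\mathbf 1_{G_z\cap D}\,\varphi(q)]\le(1-\theta_z)\nu_z+\theta_z\mathbb E[\mathbf 1_{A_z}\varphi(\tilde s)]+2t .$$

If $\theta_z=1$, the first pair of Step 4 bounds this by $-\Gamma(A_z)+4t$, which is negative by Lemma C.2(i). If $\theta_z<1$, the second pair bounds it by

$$(1-\theta_z/2)\nu_z-\theta_z\gamma m_z/4+4t,$$

which is nonpositive by Lemma C.4(i). Lemma 3.2 now gives (1).

**Distance.** Discard the null sets $A_z$. By Cauchy–Schwarz,

$$\mathbb E\max_z\frac{\mathbf 1_{A_z}}{\sqrt{m_z}}\le\Big(\mathbb E\sum_z\frac{\mathbf 1_{A_z}}{m_z}\Big)^{1/2}\le\sqrt K .$$

Lemma C.4(ii) therefore gives
$$\gamma\,\mathbb E\theta\le20\sum_{z\notin\hat F}(\nu_z^++4t)+76\sqrt{Ku}.$$
By Lemmas 3.2 and C.3,

$$\operatorname{dist}(\pi,g)\le2P(U)+2\,\mathbb E\theta\le\frac{44H+1264K\Delta t+152\sqrt{Ku}}\gamma .$$

Substituting $u=L/n$ and $t=32u/\gamma$ proves the theorem. ∎

### C.4 Proof of Corollary 4.2

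Use half of the sample to choose the candidate. We apply the standard VC uniform convergence bound, with a union bound over groups. With probability $1-\beta$, it estimates the following to within $\xi=C\sqrt{(d+L)/N}$, uniformly over $\mathcal C$:

- each excess error $\mathbb E[\mathbf 1_{G_z}v]$;
- the numerator and denominator of each rate in Appendix A.

Each rate is then estimated to within $2\xi/p$.

Among the classifiers whose empirical excess errors are all at most $\xi$, choose one with least empirical disparity. If there is none, choose $h$. A harmless classifier of disparity at most $\varepsilon$ is eligible, if one exists. In that case the chosen candidate has $H\le2K\xi$ and disparity at most $\varepsilon+8\xi/p$. Apply Theorem 4.1 on the other half of the sample, and then Appendix A. ∎

### C.5 Proof of Theorem 4.3

All spaces below are finite. Write $r(x)=\mathbb E[W\mid X=x]$. Let $f(x)$ and $a(x)$ be the probabilities that $\pi$ flips $h$ and abstains at $x$. Since $\sum_{x\in G_z}P(x)(r(x)-e_z)=0$, (No Harm) for group $z$ is equivalent to

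$$\sum_{x\in G_z}P(x)\big[f(x)(1-2r(x))+a(x)(e_z-r(x))\big]\le0.\tag{3}$$

**Change of measure.** Suppose $P'$ differs from $P$ only in replacing $r$ by $r'$ at one point of mass $\mu$. Suppose also that all group errors under $P'$ are at most $c$, and that

$$N\mu\,\frac{(r-r')^2}{r'(1-r')}\le\frac\Lambda3 .\tag{4}$$

The likelihood ratio of $P^N$ to $P'^N$ then has second moment at most $e^{\Lambda/3}$ under $P'^N$. By Cauchy–Schwarz, a safe method run on data from $P$ violates the constraints (3) of $P'$ with probability at most
$$(\beta e^{\Lambda/3})^{1/2}=\beta^{1/3}\le\tfrac1{10}.$$
Given a finite family of such alternatives, Markov's inequality shows that with probability at least $\frac12$ the output satisfies the constraints of at least four fifths of them. Let $\mathcal E$ be the event that this happens and that the output satisfies (3) under $P$. Then $\Pr(\mathcal E)\ge\frac12-\beta\ge\frac13$.

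**Common structure.** The candidate is $g\equiv1$, so it has zero disparity. Every group has an *anchor*, a point belonging to no other group, with $h=1$ and $r=r_0:=c-c\gamma/4$. One *reference group* consists of its anchor alone. At all points other than anchors, $h=0$.

We will use one consequence of (3). Suppose a group consists of an anchor $x_0$ and a point $x$ with $r(x)<r_0$, both of positive mass. Its error $e$ satisfies
$$P(x_0)(r_0-e)=P(x)(e-r(x))>0,$$
and $1-2r(x)\ge e-r(x)$. Dropping the nonnegative flip term at $x_0$ in (3) gives

$$f(x)+a(x)\le a(x_0).\tag{5}$$

**First construction.** Take $K$ disjoint groups of mass $1/K$. Each group other than the reference group has one *test point*, of mass $\mu=c/(4K)$, with $r=\frac12$. The candidate ties the baseline in every group. The group errors are at most $(1-\frac c4)r_0+\frac c8\le c$.

For each test point, consider the alternative with $r'=\frac12-\zeta$ there, where
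$$\zeta=\min\Big\{\frac\gamma2,\sqrt{\frac{K\Lambda}{2N}}\Big\}.$$
Then $r'\ge c$ and $r'(1-r')\ge c/2$, so (4) holds. Under the alternative the group error is at least $r_0$, so the anchor terms in (3) are nonnegative. As $\frac12-r_0\le\gamma$, (3) forces

$$2\zeta f\le\gamma a\tag{6}$$

at the test point. Since $a\le1-f$, this gives
$$1-f\ge\frac{2\zeta}{\gamma+2\zeta}\ge\frac\zeta\gamma\ge\frac12\min\{1,R_1\}.$$
On $\mathcal E$, the test points satisfying (6) have total mass at least $\frac45(K-1)\mu\ge c/10$. Hence $\operatorname{dist}(\pi,g)\ge\frac c{20}\min\{1,R_1\}$.

**Second construction.** Let $\Delta\ge3$. Put

$$k=\Big\lfloor\frac{\Delta-1}2\Big\rfloor,\qquad M=\Big\lfloor\frac{K-1}{2k}\Big\rfloor,\qquad\mu=\min\Big\{\frac c{8kK},\frac{c\Lambda}{21\gamma^2N}\Big\}.$$

Then $k\ge\Delta/4$ and $K/6\le Mk\le K/2$. Besides the reference group there are $M$ disjoint blocks. Each block contains:

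- $k$ *shared points*, each of mass $\mu$, with $r=1-c$;
- $k$ *private points*, each of mass $k\mu$, with $r=c$;
- $k$ *narrow groups*, one for each shared point, consisting of that point and an anchor;
- $k$ *wide groups*, one for each private point, consisting of that point, all $k$ shared points and an anchor.

There are $2Mk+1\le K$ groups, and the overlap is $k+1\le\Delta$. The shared and private points have total mass $Mk(k+1)\mu\le c/8$. The anchors divide the remaining mass equally, so each has mass $m_0\ge1/(2K)$.

It follows that $k\mu\le cm_0/4$. Every group then has
$$\sum_{x\in G_z}P(x)(r(x)-c)\le k\mu\gamma-m_0c\gamma/4\le0,$$
so $e_z\le c$. The candidate improves each narrow group and ties on each wide group.

*Narrow groups restrict the shared points.* For each shared point, consider the alternative with $r'=c-c\gamma/2<r_0$ there. We have $|r-r'|\le\frac54\gamma$ and $r'(1-r')\ge c/4$, so (4) holds. Let $\bar a$ be the average abstention probability over the anchors of narrow groups. On $\mathcal E$, inequality (5) holds for at least four fifths of the shared points. So the average of $f+a$ over all shared points is at most $\frac15+\bar a$.

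*Wide groups then restrict the private points.* Apply (3) under $P$ to a wide group with private point $x$ and shared points $x_1,\dots,x_k$. Its error $e$ is at least $r_0$. So the anchor terms are nonnegative, $c-e\le\gamma$, and $1-c-e\le2\gamma$. Dividing (3) by $k\mu\gamma$ gives

$$f(x)\le a(x)+\frac2k\sum_j\big(f(x_j)+a(x_j)\big).$$

Since $a(x)\le1-f(x)$, it follows that
$$1-f(x)\ge\frac12-\frac1k\sum_j\big(f(x_j)+a(x_j)\big).$$
The average of $1-f$ over all private points is thus at least $\frac3{10}-\bar a$. Counting private points and narrow anchors, and using $m_0\ge k\mu$,

$$\operatorname{dist}(\pi,g)\ge Mk\Big[k\mu\big(\tfrac3{10}-\bar a\big)+m_0\bar a\Big]\ge\frac{Kk\mu}{20}\ge\frac c{1680}\min\{1,R_2\}.$$

**Combining the constructions.** If $\Delta\le2$, then $R_2\le2R_1^2$, so $\min\{1,R_1+R_2\}\le3\min\{1,R_1\}$ and the first construction suffices. Otherwise use the construction that corresponds to the larger of $R_1$ and $R_2$.

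**Abstention and disparity.** Let $\delta$ be the largest group abstention rate of $\pi$, and let $\varepsilon$ be its disparity. On $\mathcal E$, (3) forbids flips in the reference group. Its acceptance rate and true positive rate are therefore at least $1-\delta$.

Under DP, every group then has $P(\pi\ne1\mid G_z)\le\delta+\varepsilon$. In both constructions the groups cover $\mathcal X$ and $\sum_zP(G_z)\le2$. Hence $\operatorname{dist}(\pi,g)\le2(\delta+\varepsilon)$.

Under EOp or EOd, the same argument gives $P(\pi\ne1,Y=1)\le2(\delta+\varepsilon)$. The left side is at least $c\operatorname{dist}(\pi,g)$, because $P(Y=1\mid x)\ge c$ at every point. ∎

### C.6 Proof of Theorem 4.5

(a) Use the first construction. On $\mathcal E$, sum (6) over the test points that satisfy it. This gives

$$\operatorname{dist}(\pi,g)\ge\frac c{10}-\frac\gamma{2\zeta}P(\pi=\bot)\ge\frac c{10}-\frac{P(\pi=\bot)}{\min\{1,R_1\}},$$

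which implies the claim.

(b) Use the first construction with $K=2$. Let $x$ be the test point and $x_0$ the reference anchor. Add to the reference group a point $x'$ of mass zero that differs from $x$ only in its group label, with $h(x')=0$ and $g(x')=1$. The deployed rule must treat $x$ and $x'$ alike.

Let $P'$ move mass $\mu'>0$ from $x_0$ to $x'$, with $r(x')=0$. By (5), no harm under $P'$ forces $f(x)\le a(x_0)$. As $\mu'\to0$, $P'^N$ tends to $P^N$ in total variation. So this inequality holds under $P$ with probability at least $1-\beta$. It gives
$$\operatorname{dist}(\pi,g)\ge\frac c8(1-f(x))+\frac12a(x_0)\ge\frac c8 .$$

(c) Take one group with two points $x_1,x_2$, each of mass $\frac12$ and with $r=c$. Let $g$ abstain at $x_1$ and agree with $h$ at $x_2$. Then $g$ satisfies (No Harm).

Let $P'$ have $r(x_1)=c-\zeta$ and $r(x_2)=c+\zeta$ for a small $\zeta>0$. The group error is still $c$, and (3) forces $a(x_1)\le a(x_2)$. Letting $\zeta\to0$ shows that this holds under $P$ with probability at least $1-\beta$. Then
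$$\operatorname{dist}(\pi,g)\ge\tfrac12(1-a(x_1))+\tfrac12a(x_2)\ge\tfrac12.\qquad∎$$
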